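# The Limits of Post-Processing for Graph Alignment via Birkhoff Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much can be gained by post-processing the Birkhoff relaxation of graph alignment. In the Gaussian Wigner model with noise $\sigma$, rounding is known to succeed for $\sigma=o(n^{-1/2}/\log^4n)$, by arguments that apply to any approximate minimizer. We prove a lower bound against every post-processing procedure, together with a matching upper bound. Fix a relative accuracy $\epsilon$. If $\sigma^2n\le c/\epsilon$, rounding any $(1+\epsilon)$-approximate minimizer gets all but $O_\epsilon(1)$ vertices right. If $\sigma^2n\ge C/\epsilon$, there is an explicit $(1+\epsilon)$-approximate minimizer from which no procedure gets more than $O_\epsilon(1)$ vertices right in expectation. We also describe the exact minimizer. At any constant noise level $\sigma\in(0,1]$, it agrees with the minimizer for two *independent* matrices, up to a permutation of the columns and a vanishing relative error. The main tool is a dimension-free delocalization inequality for matrices $X$ with $AX\approx XB$.

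## 1 Introduction

Let $A$ and $B$ be the weighted adjacency matrices of two graphs on $[n]$. To align the graphs, one minimizes
$$f(X)=\|AX-XB\|_F^2$$
over the set $\mathcal P_n$ of permutation matrices. This problem is NP-hard. Its Birkhoff relaxation is
$$X^\star\in\arg\min_{X\in\mathcal B_n}f(X),\tag{1}$$
where $\mathcal B_n$ is the set of doubly stochastic matrices. A fractional solution $X$ must then be turned into a vertex correspondence. The usual choices are *row-wise rounding*, $\hat\pi(i)\in\arg\max_jX_{ij}$, and *Hungarian rounding*, $\arg\max_{\Pi\in\mathcal P_n}\langle X,\Pi\rangle$.

Varma, Waldspurger and Massoulié [1] analyzed (1) in the Gaussian Wigner model. They proved that both roundings recover almost all vertices for $\sigma\le n^{-1-\epsilon}$, and that $X^\star$ is far from the planted permutation for $\sigma\ge n^{-1/2+\epsilon}$. The second statement does not exclude recovery, and they asked what post-processing can achieve above $n^{-1/2}$. Their positive result was later extended to $\sigma=o(n^{-1/2}/\log^4n)$ in [2].

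Both positive proofs use optimality only through the bound $f(X^\star)=O(\sigma^2n)$. They therefore cover the output of any solver with a fixed relative accuracy. We determine how far a guarantee of this kind can be pushed when the post-processing is arbitrary.

### 1.1 Gaussian Wigner Model

A GOE matrix is symmetric, with independent $N(0,1/n)$ entries above the diagonal and $N(0,2/n)$ entries on it. Let $A,Z$ be independent GOE matrices. Let $\pi^\star$ be an independent uniform permutation, with matrix $\Pi^\star_{ij}=\mathbb 1\{j=\pi^\star(i)\}$. We observe $A$ and
$$B=(\Pi^\star)^T(A+\sigma Z)\Pi^\star,$$
where $\sigma\in[0,1]$ may depend on $n$.

We compare this with the *null problem*, in which $B$ is replaced by a copy $B^\circ$ independent of everything else. Let $f^\circ$ be its objective and $X^\circ$ its minimizer over $\mathcal B_n$. The *null value* $v_n=v_n(\sigma)$ is a median of $f^\circ(X^\circ)$.

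Throughout, "w.h.p." means with probability $1-o(1)$, uniformly in $\sigma$. The letters $c,C$ denote positive universal constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean or operator norm, and $J$ for the all-ones matrix.

### 1.2 Main Contributions

First, we show that the null value is an all-or-nothing threshold. Every feasible matrix whose objective is slightly below $v_n$ rounds correctly, up to a bounded number of errors. Slightly above $v_n$, there are feasible matrices with a bounded number of distinct columns. The optimum lies below $v_n$ by $\Theta(1/(1+\sigma^2n))+o(1)$. Consequently the noise threshold at accuracy $\epsilon$ is $\Theta((\epsilon n)^{-1/2})$, and no post-processing improves its order.

Second, we identify the exact minimizer for all $\sigma\gg n^{-1/2}$. Up to $o(1)$ in Frobenius norm, it is a column permutation of $X^\circ$ plus a multiple of $\Pi^\star$. At constant noise that multiple is itself $o(1)$.

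We do not prove that rounding $X^\star$ at unlimited precision fails. Our results show that any guarantee for $\sigma\gg n^{-1/2}$ must use more than near-optimality at fixed accuracy. At constant noise, it must rely on a part of $X^\star$ that carries a vanishing fraction of the norm.

### 1.3 Related Work

The closest works are [1, 2]; see Table 1. Lyzinski et al. [4] showed that the planted permutation does not minimize (1) for correlated Bernoulli graphs. Araya and Tyagi [5] analyzed the simplex relaxation without noise. Fan, Mao, Wu and Xu [3] proved exact recovery for $\sigma=O(1/\log n)$ with a regularized relaxation that has no sign constraints, and predicted the scale $n^{-1/2}$ from a population calculation. We know of no earlier lower bound for (1) that covers arbitrary post-processing.

| Paper | Noise | Conclusion |
|---|---|---|
| [1] | $\sigma\le n^{-1-\epsilon}$ | rounding makes $o(n)$ errors |
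| [2] | $\sigma=o(n^{-1/2}/\log^4n)$ | rounding makes $o(n)$ errors |
| [1] | $\sigma\ge n^{-1/2+\epsilon}$ | $X^\star$ is far from $\Pi^\star$ |
| This paper | $\sigma\le c(\epsilon n)^{-1/2}$ | rounding at accuracy $\epsilon$ makes $O_\epsilon(1)$ errors |
| This paper | $\sigma\ge C(\epsilon n)^{-1/2}$ | one solver of accuracy $\epsilon$ defeats all post-processing |

*Table 1: Results on the Birkhoff relaxation in the Gaussian Wigner model.*

Several of our tools come from elsewhere. Colour refinement was linked to the Birkhoff relaxation by Tinhofer [6] and used to compress linear programs in [7]. We analyze an approximate version with Bolthausen's conditioning technique [8] and the energy-increment argument behind regularity lemmas. Claim 6 follows the concentration of profiles in [9]. The restriction to nearby eigenvalues in Section 4 is also used in [2]. Lemma 4 is a matrix analogue of no-gaps delocalization [11], and entropy was used in [10] to prove that approximate eigenvectors look Gaussian.

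## 2 Main Result

**Theorem 1.** *For large $n$ we have $c\le v_n\le C$. For each fixed $\epsilon\in(0,1)$ there is $k=k(\epsilon)$ such that the following hold w.h.p.*

- ***Nothing:*** *Some $Y\in\mathcal B_n$ with at most $k$ distinct columns has $f(Y)\le v_n+\epsilon$.*
- ***All:*** *For every $X\in\mathcal B_n$ with $f(X)\le v_n-\epsilon$, both roundings agree with $\pi^\star$ on all but $C/\epsilon^2$ vertices.*
- ***Gap:*** *The optimal value satisfies*
$$\frac{v_n^2}{v_n+\sigma^2n}-\epsilon\ \le\ v_n-f(X^\star)\ \le\ \frac{v_n^2}{v_n+c\,\sigma^2n}+\epsilon .$$

Call a map $(A,B)\mapsto\hat X\in\mathcal B_n$ an *$\epsilon$-solver* if $f(\hat X)\le(1+\epsilon)f(X^\star)$ w.h.p. Call it *$k$-blind* if every estimator computed from $(\hat X,A)$ agrees with $\pi^\star$ on at most $k$ vertices in expectation. The estimator may be randomized and computationally unbounded. We cannot also give it $B$, since it could then ignore the relaxation.

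**Corollary 2.** *Fix $\epsilon\in(0,1)$ and let $n$ be large.*

- *If $\sigma^2n\ge C/\epsilon$, there is an $\epsilon$-solver that is $k$-blind, with $k$ depending only on $\epsilon$.*
- *If $\sigma^2n\le c/\epsilon$, every $\epsilon$-solver followed by either rounding makes at most $C/\epsilon^2$ errors w.h.p.*

The blind solver is explicit. It runs a bounded number of rounds of approximate colour refinement on $B$, and then solves (1) with columns of the same colour constrained to be equal.

The next theorem concerns the exact minimizer. Every matrix in $\mathcal B_n$ has Frobenius norm at least one, so its error bounds are also relative error bounds.

**Theorem 3.** *Let $t^\star=\langle X^\star,\Pi^\star\rangle/n$. If $\sigma^2n\to\infty$, then in probability*
$$t^\star\sigma\sqrt n\to0,\qquad\min_{Q\in\mathcal P_n}\|X^\star-t^\star\Pi^\star-X^\circ Q\|_F\to0 .$$
*If $\sigma$ is a positive constant, then $\min_Q\|X^\star-X^\circ Q\|_F\to0$. In that case, for every $\epsilon>0$ there is a $k(\epsilon)$-blind map with $\|\hat X-X^\star\|_F\le\epsilon$ w.h.p.*

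For intuition, recall the population problem of [1, 3], whose minimizer lies on the segment from $J/n$ to $\Pi^\star$. The actual problem behaves differently: $J/n$ is suboptimal by a constant factor, because matching vertices with similar degrees lowers the objective even for independent inputs. The correct segment starts from a column permutation of $X^\circ$. With weight $t$ on $\Pi^\star$, the objective along it is about $(1-t)^2v_n+t^2\sigma^2n$.

The difficulty is to show that leaving this segment changes only the constant in the second term. The map $X\mapsto AX-XB$ is small on a subspace whose dimension is of order $n^2$, so the objective alone gives little control. Lemma 4 shows that the sign constraints supply the missing control.

## 3 Proof of Theorems 1 and 3

After replacing $X$ by $X(\Pi^\star)^T$, we may assume that $\Pi^\star=I$. Define the self-adjoint operators
$$LX=AX-XB,\qquad L^\circ X=AX-XB^\circ,$$
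so that $LI=-\sigma Z$. We use standard GOE facts from [14]. W.h.p. the matrices $A,Z,B,B^\circ$ have norm less than $3$ and $\|Z\|_F^2=(1+o(1))n$, and we work on this event. Both operators then have norm at most $6$, and both objectives are at most $36$ at $J/n$.

We decompose matrices as $X=tI+W$ with $\operatorname{Tr}W=0$. For $S\subset[n]^2$, set
$$|X|_S=\frac1n\sum_{(i,j)\in S,\ i\ne j}|X_{ij}|\ \le\ \|X\|_F .$$

**Lemma 4.** *For each $p\in(0,1]$ there is $C_p$ such that w.h.p., for all $X=tI+W\in\mathbb R^{n\times n}$ and all $S$ with $|S|\ge pn^2$,*
$$\|W\|_F+|t|\sigma\sqrt n\le C_p\big(\|LX\|_F+|X|_S\big),\qquad\|X\|_F\le C_p\big(\|L^\circ X\|_F+|X|_S\big).$$

The proof is in Section 4. Taking $S=[n]^2$ and $\Lambda=7C_1$ gives
$$\|X^\circ\|_F\le\Lambda,\qquad\|W\|_F+t\sigma\sqrt n\le\Lambda\quad\text{for all }X\in\mathcal B_n\text{ with }f(X)\le36.\tag{2}$$
Thus $f^\circ(X^\circ)^{1/2}$ equals $\min\{\|L^\circ X\|_F:X\in\mathcal B_n,\ \|X\|_F\le\Lambda\}$ w.h.p. This is a $2\Lambda$-Lipschitz function of $(A,B^\circ)$, so its variance is $O(1/n)$ by the Gaussian Poincaré inequality. Hence $v_n\le36$, and w.h.p.
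$$f^\circ(X^\circ)=v_n+o(1).\tag{3}$$

### 3.1 Part I: Nothing

The *averaging matrix* of a partition of $[n]$ is the orthogonal projection onto the vectors that are constant on its classes. It is doubly stochastic. The next two claims are proved in Appendix B.

**Claim 5.** *Fix $\delta>0$ and $m\in\mathbb N$. There is a procedure, commuting with relabelling of the vertices, that computes from $B$ successively finer ordered partitions with averaging matrices $P_0,\dots,P_m$. The class sizes are deterministic and at least $n/k$, where $k=k(\delta,m)$. W.h.p.,*
$$\|(I-P_{r+1})BP_r\|\le\delta\qquad(0\le r<m).$$

**Claim 6.** *Prescribe the class sizes of a partition into a bounded number of classes. W.h.p., for every $Y\in\mathcal B_n$ whose columns are equal within the classes of some partition with these sizes, there is $Q\in\mathcal P_n$ with $f^\circ(YQ)=f(Y)+o(1)$. The error is uniform in $Y$. The same holds with $f$ and $f^\circ$ exchanged.*

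Fix $\delta\in(0,1)$, let $m=2\lceil\delta^{-2}\rceil$, and write $P=P_m$. We first show that for every matrix $M$ there is an $r$ such that
$$|\langle L(MP_r),L(M-MP_r)\rangle|\le48\,\delta\,\|M\|_F^2.\tag{4}$$
The matrices $M(P_{r+2}-P_r)$ for $r=0,2,\dots,m-2$ are orthogonal components of $M$. One of them therefore has norm at most $\delta\|M\|_F$. For this $r$, put
$$N=L^2(MP_r)=A^2MP_r-2AMP_rB+MP_rB^2 .$$
Claim 5 gives $\|P_rB(I-P_{r+2})\|\le\delta$ and $\|P_rB^2(I-P_{r+2})\|\le6\delta$. So $\|N(I-P_{r+2})\|_F\le12\delta\|M\|_F$, while $\|N\|_F\le36\|M\|_F$. Now (4) follows from
$$\langle N,M-MP_r\rangle=\langle N,M(P_{r+2}-P_r)\rangle+\langle N(I-P_{r+2}),M\rangle .$$
In particular, $f(MP_r)\le f(M)+96\delta\|M\|_F^2$. The same argument applies to $f^\circ$, with the averaging matrices $P^\circ_r$ computed from $B^\circ$.

*Proof of Theorem 1 (Nothing).* By (2)–(4), some $r$ satisfies $f^\circ(X^\circ P_r^\circ)\le v_n+C\delta$. Claim 6 gives a column permutation $Y_1$ of $X^\circ P^\circ_r$ with $f(Y_1)\le v_n+C\delta$. Since $\|Y_1\|_F\le\Lambda$, we can apply (4) again, now to $Y_1$ and $L$. This yields $Y=Y_1P_{r'}$ with
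$$Y\in\mathcal B_n,\qquad Y=YP,\qquad f(Y)\le v_n+C\delta.\tag{5}$$
The matrix $Y$ has at most $k$ distinct columns. It remains to choose $\delta$ small. ∎

### 3.2 Part II: All and Gap

The null minimizer has a positive fraction of active sign constraints, with multipliers of order $1/n$. The following statement is proved in Appendix C.1.

**Lemma 7.** *There is a universal $p_0>0$ such that w.h.p. $X^\circ$ vanishes on a set $S^\circ$ with $|S^\circ|\ge p_0n^2$, and every $X\in\mathcal B_n$ satisfies*
$$f^\circ(X)-f^\circ(X^\circ)\ge\|L^\circ(X-X^\circ)\|_F^2+\frac{p_0}n\sum_{(i,j)\in S^\circ}X_{ij}.$$

For $X=J/n$ this gives
$$p_0^2\le2\langle L^\circ X^\circ,L^\circ(J/n-X^\circ)\rangle\le12f^\circ(X^\circ)^{1/2},$$
so $v_n\ge c$. We can now describe all feasible points of small objective value.

**Lemma 8.** *W.h.p., every $X=tI+W\in\mathcal B_n$ with $f(X)\le36$ satisfies*
$$f(X)+C\delta\ge(1-t)^2v_n+c\Big(t^2\sigma^2n+\|W-WP\|_F^2+\min_{Q\in\mathcal P_n}\|W-(1-t)X^\circ Q\|_F^2\Big).$$

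*Proof.* All $o(1)$ terms below are uniform in $X$. Choose $r$ as in (4) for $M=W$.

We first replace $WP_r$ by a multiple of a doubly stochastic matrix. Let $X'$ be $X$ with its diagonal set to zero. Row $i$ and column $i$ of $X'$ both sum to $1-t-W_{ii}$, and $\sum_i|W_{ii}|\le\Lambda\sqrt n$ by (2). By [13, Lemma 7], a nonnegative matrix whose row and column sums have total $\ell_1$ error $e$ is within entrywise $\ell_1$ distance $2e$ of a nonnegative matrix with the prescribed sums. So there is $Y'\in\mathcal B_n$ with
$$\|X'-(1-t)Y'\|_1\le4\Lambda\sqrt n.\tag{6}$$
If $t=1$, then $X'=0$ and any $Y'$ works.

Put $Y=Y'P_r\in\mathcal B_n$. Every vector $x$ satisfies $\|P_rx\|^2\le(k/n)\|x\|_1^2$. Apply this to the rows of $X'-(1-t)Y'$, which have $\ell_1$ norm at most $2$, and to the rows of the diagonal matrix $W-X'$. We obtain
$$\|WP_r-(1-t)Y\|_F=o(1).$$

Next we split the objective. Let $\Delta=X-(1-t)Y$, which equals $tI+(W-WP_r)$ up to $o(1)$. The matrix $LY$ has rank at most $2k$ and Frobenius norm at most $6\sqrt k$. Since $t\sigma=O(n^{-1/2})$,
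$$|\langle LY,t\sigma Z\rangle|\le3t\sigma\sqrt{2k}\,\|LY\|_F=o(1).\tag{7}$$
Together with (4), this gives
$$f(X)\ge(1-t)^2f(Y)+\|L\Delta\|_F^2-C\delta .$$
Take $Q$ from Claim 6, and define $\xi\ge0$ by $\xi^2=f^\circ(YQ)-f^\circ(X^\circ)$. By (3),
$$f(X)+C\delta\ge(1-t)^2v_n+(1-t)^2\xi^2+\|L\Delta\|_F^2.\tag{8}$$

We now apply Lemma 4 twice. Let $\beta=\frac1n\sum_{S^\circ}(YQ)_{ij}$. Lemma 7 gives $\|L^\circ(YQ-X^\circ)\|_F\le\xi$ and $\beta\le\min(1,\xi^2/p_0)\le C\xi$. As $X^\circ$ vanishes on $S^\circ$, Lemma 4 yields
$$\|YQ-X^\circ\|_F\le C\xi.\tag{9}$$

By Markov's inequality, the set $S=\{(i,j):nY_{ij}\le2\beta/p_0\}$ has at least $p_0n^2/2$ elements. In each row it is a union of classes of the $r$th partition. Therefore
$$\frac1n\sum_SY'_{ij}=\frac1n\sum_SY_{ij}\le\frac{2\beta}{p_0}.$$
By (6), it follows that $|\Delta|_S\le C(1-t)\xi+o(1)$. Also $0\le\operatorname{Tr}Y\le k$, so $\operatorname{Tr}\Delta/n=t+O(k/n)$, and the traceless part of $\Delta$ is $W-(1-t)Y$ up to $o(1)$. Lemma 4 applied to $\Delta$ gives
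$$\|W-(1-t)Y\|_F+t\sigma\sqrt n\le C\big(\|L\Delta\|_F+(1-t)\xi\big)+o(1).\tag{10}$$
Finally, $\|W-WP\|_F\le\|W-(1-t)Y\|_F$ because $Y=YP$. Inserting (9) and (10) into (8) proves the lemma. ∎

*Proof of Theorem 1 (All).* Suppose that $f(X)\le v_n-\epsilon$. For small $\delta$, Lemma 8 gives $(1-t)^2v_n\le v_n-\epsilon/2$, so $t\ge\epsilon/144$.

Let $\hat\pi$ be either rounding, and let $\mathcal E=\{i:\hat\pi(i)\ne i\}$. In both cases $\sum_{i\in\mathcal E}(X_{i\hat\pi(i)}-X_{ii})\ge0$. By Cauchy–Schwarz and (2),
$$t|\mathcal E|\le\sum_{i\in\mathcal E}(W_{i\hat\pi(i)}-W_{ii})\le\Lambda\sqrt{2|\mathcal E|}.$$
Hence $|\mathcal E|\le2\Lambda^2/t^2\le C/\epsilon^2$. ∎

*Proof of Theorem 1 (Gap).* For $s\ge0$,
$$\min_t\big[(1-t)^2v_n+t^2s\big]=v_n-\frac{v_n^2}{v_n+s},$$
and the minimum is attained at $t=v_n/(v_n+s)$. Lemma 8 with $s=c\sigma^2n$ gives the upper bound on $v_n-f(X^\star)$.

For the lower bound, take $Y$ from (5) and $t=v_n/(v_n+\sigma^2n)$. Then $t\sigma\sqrt n\le3$, so (7) applies, and
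$$f(X^\star)\le f\big(tI+(1-t)Y\big)\le(1-t)^2v_n+t^2\sigma^2n+C\delta.\qquad∎$$

### 3.3 Part III: The Exact Minimizer

*Proof of Theorem 3.* Write $X^\star=tI+W$. By (2) we have $t\to0$, and by (5) we have $f(X^\star)\le v_n+C\delta$. Lemma 8 then gives, w.h.p.,
$$t^2\sigma^2n+\|W-WP\|_F^2+\min_Q\|W-X^\circ Q\|_F^2\le C\delta .$$
The first and third terms do not depend on $\delta$, so they tend to zero in probability.

If $\sigma$ is constant, then $\|tI\|_F=t\sqrt n\to0$. The term $tI$ can then be dropped, and $\|X^\star-X^\star P\|_F\le C\sqrt\delta$ w.h.p. The map $\hat X=X^\star P$ is $k$-blind by Appendix A. ∎

**Remark.** The entries of $X^\star P$ are at most $k/n$. So for any $\Pi\in\mathcal P_n$, both roundings send $(1-2k/n)X^\star P+(2k/n)\Pi$ to $\Pi$. At constant noise, each of the $n!$ permutations is therefore the rounding of a feasible matrix within $o(1)$ of $X^\star$.

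## 4 Proof of Lemma 4

If $LX$ is small, then $X$ is close to block diagonal in the eigenbases of $A$ and $B$. The main step is to show that such a matrix cannot be small on a positive fraction of its entries, unless it has a large trace.

**Claim 9.** *For each $p\in(0,1]$ there are $\eta,c_p\in(0,1)$ with the following property. Let $(E_a)_{a\le K}$ and $(F_a)_{a\le K}$, with $K\le n$, be two families of orthogonal projections of rank at most $\eta n$, each summing to $I$. Let $O$ be a Haar orthogonal matrix. With probability $1-o(1)$, uniformly in the families,*
$$|ODO^T|_S\ge c_p\|D\|_F$$
*for all $S$ with $|S|\ge pn^2$ and all $D$ with $D=\sum_aE_aDF_a$ and $|\operatorname{Tr}D|\le\eta\sqrt n\|D\|_F$.*

The trace is controlled by a separate estimate.

**Claim 10.** *For each $\zeta\in(0,1)$ there is $C_\zeta$ such that w.h.p., for all $X=tI+W$,*
$$|t|\sigma\sqrt n\le C_\zeta\|LX\|_F+\zeta\|W\|_F,\qquad|t|\sqrt n\le C_\zeta\|L^\circ X\|_F+\zeta\|W\|_F .$$

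To prove Claim 9, we show that the first $j$ singular vectors of $D$, slightly blurred, carry only $O(j\sqrt\eta\,n)$ nats of information. A transport inequality turns these bounds, for all $j$ together, into a single coupling with Gaussian vectors. Treating all ranks together is what avoids a logarithmic loss. The details of both claims are in Appendix C.

*Proof of Lemma 4.* Take $\eta,c_p$ from Claim 9, and an integer $M$ with $\sqrt{2/M}\le\min(\eta,c_p)/4$. Consider the $M$ grids $\eta(\mathbb Z+l/M)$ for $0\le l<M$. Each grid cuts $[-3,3]$ into intervals. Let $E_a$ and $F_a$ be the spectral projections of $A$ and $B$ on these intervals. By the semicircle law, all their ranks are at most $\eta n$ w.h.p.

The law of $(A,B)$ is invariant under conjugation by an independent Haar matrix. So w.h.p. the conclusion of Claim 9 holds, with $O=I$, for the spectral projections of all $M$ grids.

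Let $W$ be traceless, with $\|W\|_F=1$ and $\|LW\|_F\le\eta/M$. Write $W=\sum_{i,j}w_{ij}u_iv_j^T$, where $Au_i=\lambda_iu_i$ and $Bv_j=\mu_jv_j$ are orthonormal eigenbases. The fraction of grids that separate $\lambda_i$ from $\mu_j$ is at most $|\lambda_i-\mu_j|/\eta+1/M$. So for some grid, $D=\sum_aE_aWF_a$ satisfies
$$\|W-D\|_F^2\le\sum_{i,j}w_{ij}^2\Big(\frac{|\lambda_i-\mu_j|}\eta+\frac1M\Big)\le\frac{\|LW\|_F}\eta+\frac1M\le\frac2M .$$
Then $\|D\|_F\ge3/4$ and $|\operatorname{Tr}D|\le\eta\sqrt n/4$. Claim 9 gives
$$|W|_S\ge|D|_S-\|W-D\|_F\ge c_p/2 .$$
By homogeneity, every traceless $W$ therefore satisfies
$$\|W\|_F\le C_p'\big(\|LW\|_F+|W|_S\big),\qquad C'_p=\max(M/\eta,\,2/c_p).$$
The same proof applies to $L^\circ$.

For $X=tI+W$ we have $|W|_S=|X|_S$, and
$$\|LW\|_F\le\|LX\|_F+3|t|\sigma\sqrt n,\qquad\|L^\circ W\|_F\le\|L^\circ X\|_F+6|t|\sqrt n .$$
Apply Claim 10 with $\zeta=1/(12C_p')$ and absorb the resulting multiple of $\|W\|_F$. This bounds $\|W\|_F$, and Claim 10 then bounds $t$. ∎

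## 5 Conclusion and Future Work

At any fixed relative accuracy, the Birkhoff relaxation guarantees recovery up to noise of order $n^{-1/2}$ and no further, whatever the post-processing. Above that scale, its optimal value and, apart from a multiple of $\Pi^\star$, its minimizer are asymptotically those of two unrelated graphs.

Two questions remain. The population formula suggests $t^\star\asymp1/(\sigma^2n)$, which would extend the constant-noise conclusions of Theorem 3 to all $\sigma\gg n^{-1/4}$. Deciding whether Hungarian rounding of the exact minimizer fails at constant noise appears to need entrywise estimates, which our method does not give.

## Appendix A: Rounding Procedures

Here $\pi^\star$ is uniform again, and $P$ is computed from the observed $B$.

Suppose that a map $\hat X$ satisfies $\hat X=\hat XP$, and that relabelling $B$ only permutes the columns of $\hat X$ accordingly. We show that it is $k$-blind. Let $T_1,T_2,\dots$ be the classes computed from $A+\sigma Z$. The classes computed from $B$ are then $\pi^\star(T_1),\pi^\star(T_2),\dots$

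Condition on $A$, $Z$ and these image sets. This determines $\hat X$, while for $i\in T_a$ the vertex $\pi^\star(i)$ remains uniform on $\pi^\star(T_a)$. The expected number of correct guesses is thus at most
$$\sum_a\sum_{i\in T_a}\frac1{|T_a|}\le k .$$
This applies to $X^\star P$, since for $\sigma>0$ the operator $L$ is almost surely invertible and $X^\star$ is unique.

*Proof of Corollary 2.* Let $\hat X$ be the minimizer of least Frobenius norm of $f$ on $\{Y\in\mathcal B_n:Y=YP\}$. It is $k$-blind by the argument above. By (5) with $\delta$ small, $f(\hat X)\le(1+\epsilon/4)v_n$ w.h.p. If $\sigma^2n\ge C/\epsilon$, the Gap bound gives $f(X^\star)\ge(1-\epsilon/4)v_n$ w.h.p. So $\hat X$ is an $\epsilon$-solver.

If instead $\sigma^2n\le v_n/(2\epsilon)$, the Gap bound gives $f(X^\star)\le v_n/(1+2\epsilon)+o(1)$. Every $\epsilon$-solver then has $f(\hat X)\le(1-\epsilon/4)v_n$ w.h.p., and the All statement applies. ∎

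## Appendix B: Technical Details for Part I

### B.1 Proof of Claim 5

Start from the trivial partition. Suppose that round $r$ has $k_r$ classes, each of size $(1+o(1))n/k_r$. Go through the vectors $B\mathbf 1_T$, one for each of these classes $T$. For each vector in turn, sort every current class by that vector and cut it into $q_r$ consecutive pieces of prescribed, nearly equal sizes. Ties have probability zero, so the procedure commutes with relabelling. It remains to choose the constant $q_r$.

We first show that w.h.p.
$$\frac1n\sum_i(B\mathbf 1_T)_i^4\le K_r\tag{11}$$
for every class $T$ of round $r$, where $K_r$ depends only on $k_r$.

Orthonormalize the class indicators in their order of creation, skipping dependent ones. This gives a basis $w_1,\dots,w_{k_r}$ of the range of $P_r$, in which $w_j$ is a function of $Bw_1,\dots,Bw_{j-1}$. Given these vectors, the compression of $B$ to $\{w_1,\dots,w_{j-1}\}^\perp$ has the law of the compression of a fresh copy of $B$. Hence we can write
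$$\sqrt n\,Bw_j=\sqrt{1+\sigma^2}\,g_j+y_j,\qquad g_j\sim N(0,I_n),\quad y_j\in\operatorname{span}(w_1,\dots,w_j).$$
W.h.p. $\|y_j\|\le6\sqrt n$ and $\sum_i(g_j)_i^4\le4n$. Since $y_j$ is constant on classes, $\|y_j\|_\infty\le6\sqrt{2k_r}$. Each $\mathbf 1_T$ is a combination of the vectors $\sqrt n\,w_j$ with coefficients in $[-1,1]$, and (11) follows.

Now clip $x=B\mathbf 1_T$ to $[-H,H]$. By (11), this changes $x$ by a vector of squared norm at most $K_rn/H^2$. In a class that was sorted by $x$, the oscillations of the clipped vector over the $q_r$ pieces sum to at most $2H$. Later cuts can only reduce the projection error. Therefore
$$\frac1n\|(I-P_{r+1})B\mathbf 1_T\|^2\le\frac{2K_r}{H^2}+\frac{16H^2}{q_r}.$$
Choose $H$, and then $q_r$, so that the right side is at most $\delta^2/(2k_r^2)$. Then
$$\|(I-P_{r+1})BP_r\|^2\le\sum_T\frac{\|(I-P_{r+1})B\mathbf 1_T\|^2}{|T|}\le\delta^2 .$$
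The claim holds with $k=2k_m$. ∎

### B.2 Proof of Claim 6

For an ordered partition into $k$ classes of the prescribed sizes, let $E$ be the $n\times k$ matrix of its normalized class indicators. Let
$$\mathcal D(B)=\{(E^TBE,\ E^TB^2E)\}\subset\mathbb R^{2k^2},$$
where $E$ ranges over all such partitions.

For fixed $z$, the function $B\mapsto\operatorname{dist}(z,\mathcal D(B))$ is $7$-Lipschitz in Frobenius norm on $\{\|B\|\le3\}$. Extend it to a Lipschitz function everywhere. Since $B$ and $B^\circ$ have the same law, Gaussian concentration shows that its values at $B$ and $B^\circ$ differ by $o(1)$ w.h.p. Both sets lie in a ball that does not depend on $n$. Letting $z$ range over arbitrarily fine finite nets of this ball shows that the Hausdorff distance between $\mathcal D(B)$ and $\mathcal D(B^\circ)$ tends to zero in probability.

Write $Y=FE^T$ with $F=YE$. Then $\|F\|_F^2\le k$, because $\|Y\|\le1$, and
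$$f(Y)=\|AF\|_F^2-2\langle AF,FE^TBE\rangle+\langle F,FE^TB^2E\rangle .$$
Choose $E'$ whose point in $\mathcal D(B^\circ)$ is within $o(1)$ of the point of $E$ in $\mathcal D(B)$. Then $FE'^T$ is a column permutation of $Y$, and $f^\circ(FE'^T)=f(Y)+o(1)$. The other direction is symmetric. ∎

## Appendix C: Technical Details for Part II and Lemma 4

### C.1 Proof of Lemma 7

The optimality conditions for $X^\circ$ read
$$N:=(L^\circ)^2X^\circ=R+\mu\mathbf 1^T+\mathbf 1\nu^T,\qquad R_{ij}\ge0,\quad R_{ij}X^\circ_{ij}=0 .$$
For $X\in\mathcal B_n$ they give
$$f^\circ(X)-f^\circ(X^\circ)=\|L^\circ(X-X^\circ)\|_F^2+2\langle R,X\rangle .$$
So it suffices to show that $S^\circ=\{(i,j):nR_{ij}\ge p_0\}$ has at least $p_0n^2$ elements.

Let $e=\mathbf 1/\sqrt n$ and fix $l$. By rotation invariance, $e^TA^le$ tends to the $l$th semicircle moment, and the component of $A^le$ orthogonal to $e$ has a uniform direction. The latter gives $\frac1n\sum_i(A^l\mathbf 1)_i^4=O_l(1)$ w.h.p. The same holds for $B^\circ/\sqrt{1+\sigma^2}$. Take events of probability $1-o(1)$ on which these estimates hold for all $l\le l_n$, with $l_n\to\infty$ slowly, and on which (2) and the operator norm bounds hold.

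Suppose that no $p_0$ works on these events. Then there is a sequence of outcomes in them, with $n\to\infty$ and $\sigma$ convergent, along which $nR_{ij}\to0$ in probability for a uniform pair $(i,j)$. We derive a contradiction for this deterministic sequence.

For indices $i',j'$, put $N'_{ij}=N_{ij'}+N_{i'j}-N_{i'j'}$. Then
$$(N-N')_{ij}=R_{ij}-R_{ij'}-R_{i'j}+R_{i'j'}.$$
The average of $\|N'\|_F^2$ over $(i',j')$ is at most $9\|N\|_F^2=O(1)$. We can thus fix $i',j'$ so that $\|N'\|_F=O(1)$ and $n(N-N')_{ij}\to0$ in probability. Being bounded in $L^2$, this variable also tends to zero in $L^{4/3}$. Hölder's inequality and the fourth-moment bounds give, for all polynomials $\phi,\psi$,
$$e^T\phi(A)(N-N')\psi(B^\circ)e\to0.\tag{12}$$

Write $N'=\alpha e^T+e\beta^T$ with $\|\alpha\|,\|\beta\|=O(1)$. Let $m_A,m_B$ be the limiting semicircle laws of $A$ and $B^\circ$. By the Riesz representation theorem, along a subsequence there are $\chi\in L^2(m_A\otimes m_B)$, $a\in L^2(m_A)$ and $b\in L^2(m_B)$ such that
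$$e^T\phi(A)X^\circ\psi(B^\circ)e\to\iint\chi(x,y)\phi(x)\psi(y)\,dm_A\,dm_B,$$
$$e^T\phi(A)\alpha\to\int a\phi\,dm_A,\qquad\beta^T\psi(B^\circ)e\to\int b\psi\,dm_B .$$
From (12) and $e^TX^\circ=e^T$ we obtain, almost everywhere,
$$(x-y)^2\chi(x,y)=a(x)+b(y),\qquad\int\chi(x,y)\,dm_A(x)=1.\tag{13}$$

We finish with an argument in the style of [17]. Both densities are locally bounded below on $(-2,2)$, so $\chi,a,b$ are locally Lebesgue integrable there. Let $I,I'\subset(-2,2)$ be equal or adjacent intervals of length $h$. By (13), the averages of $a$ on $I$ and of $b$ on $I'$ satisfy
$$|a_I+b_{I'}|\le4\iint_{I\times I'}|\chi|\,dx\,dy .$$
Sum these bounds along a chain of intervals joining two Lebesgue points. The total is at most a constant times the integral of $|\chi|$ over the strip $|x-y|\le2h$ in a compact subsquare, which tends to zero with $h$.

Hence $a$ is constant on $(-2,2)$ and $b=-a$ there. So $\chi=0$ on $(-2,2)^2$. Since $m_A$ is carried by $(-2,2)$, this contradicts the second identity in (13). ∎

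### C.2 Proof of Claim 9

We use three published facts.

- For Haar measure on $SO(n)$, $\operatorname{Var}F\le(C/n)\,\mathbb E\|\nabla F\|_F^2$ [14, §4.4].
- For $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+u$ of $\sqrt b$, with probability at least $1-2e^{-u^2/2}$ [16].
- Any law $\nu$ on $\mathbb R^d$ has a coupling with $N(0,I_d)$ of mean squared distance at most $2\,\mathrm{KL}(\nu\,\|\,N(0,I_d))$ [12].

Let $\eta$ be small. Let $\Psi(O)$ be the minimum of $|ODO^T|_S$ over the allowed $S$ and the allowed $D$ of unit Frobenius norm. If there is no such $D$, there is nothing to prove. The function $\Psi$ is $2$-Lipschitz and is unchanged when a row of $O$ changes sign, so its variance is $O(1/n)$.

Choose a minimizer $D=D(O)$ measurably, and put $\Delta=ODO^T$. We will show that for fixed $\varepsilon\in(0,1)$ and an independent uniform pair $i\ne j$,
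$$\mathbb P(n|\Delta_{ij}|\le\varepsilon)\le C\sqrt\varepsilon+C\eta^{1/12}/\varepsilon+o(1).\tag{14}$$
Choose $\varepsilon$, and then $\eta$, so that the right side is at most $p/4$ for large $n$. Then $\mathbb E\Psi\ge\varepsilon(p-1/n-p/4)$, and the claim follows with $c_p=\varepsilon p/4$.

**Step 1: the diagonal is small.** Define
$$\Gamma_{ij}=\sum_a(OE_aO^T)_{ij}(OF_aO^T)_{ij}.$$
For any vector $d$, we have $d^T\Gamma d=\sum_a\|E_aO^T\operatorname{diag}(d)OF_a\|_F^2$. Hence $\langle\operatorname{diag}(d),\Delta\rangle^2\le d^T\Gamma d$.

Let $\mu$ be the largest diagonal entry among all the matrices $OE_aO^T$ and $OF_aO^T$. Then $0\le\Gamma_{ii}\le\mu$. Concentration on the sphere gives $\mathbb E\mu\le2\eta$ for large $n$.

Let $u,w$ be the first two rows of $O$, so that $\Gamma_{12}=\sum_a(u^TE_aw)(u^TF_aw)$. Its mean $\gamma$ satisfies $|\gamma|\le1/(n-1)$. Its gradient consists of four terms of the form $\sum_a(u^TF_aw)E_aw$. Conditioning on $w$, each has mean squared norm at most
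$$\frac1{n-1}\,\mathbb E\sum_a\|F_aw\|^2\|E_aw\|^2\le\frac{\mathbb E\mu}{n-1}.$$
So $\operatorname{Var}\Gamma_{12}\le C\eta/n^2$. Bounding the off-diagonal part in Frobenius norm gives $\mathbb E\|\Gamma-\gamma J\|\le C\sqrt\eta$.

Take $d$ to be the diagonal of $\Delta$ minus its mean. Then $\|d\|^4\le d^T\Gamma d\le\|\Gamma-\gamma J\|\,\|d\|^2$. With the trace assumption, this gives
$$\mathbb E\sum_i\Delta_{ii}^2\le C\sqrt\eta.\tag{15}$$

**Step 2: from Haar rows to Gaussian rows.** Let $\ell=\lfloor\eta^{1/6}n\rfloor$. Form $U$ from $2\ell$ distinct rows of $O$, chosen uniformly and in random order. The matrix $V=nUDU^T$ is a random principal submatrix of $n\Delta$. By (15),
$$\mathbb E\|V\|_F^2\le4\ell^2+C\ell n\sqrt\eta\le C\ell^2 .$$

Let $H=(\tilde G\tilde G^T)^{1/2}$ for an independent $2\ell\times n$ standard Gaussian matrix $\tilde G$. By polar decomposition, $G=HU$ is standard Gaussian. W.h.p. $\|H/\sqrt n-I\|\le2\eta^{1/12}$.

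Let $G_1,G_2$ be the upper and lower halves of $G$, and let $V_{12}$ be the upper right $\ell\times\ell$ block of $V$. Since $GDG^T=HVH/n$, w.h.p.
$$\|V_{12}-G_1DG_2^T\|_F\le C\eta^{1/12}\|V\|_F.\tag{16}$$

**Step 3: blurring the singular vectors.** Take singular value decompositions block by block and complete the bases. This gives $D=\sum_{j\le n}s_jx_jy_j^T$ with $s_1\ge\dots\ge s_n\ge0$. Here $(x_j)$ and $(y_j)$ are orthonormal bases, with $x_j\in\operatorname{range}E_{a_j}$ and $y_j\in\operatorname{range}F_{b_j}$.

Round each $s_j$ down to a multiple $\bar s_j$ of $n^{-2/3}$. Then $\|s-\bar s\|\le n^{-1/6}$. The nonincreasing sequence $\bar s$ takes at most $(n+1)^{n^{2/3}}=e^{o(n)}$ values.

Put $\tau=\eta^{1/4}\sqrt n$. Using fresh standard Gaussian vectors $z_j,z_j'$, define
$$\hat x_j=\tau x_j+E_{a_j}z_j,\qquad\hat y_j=\tau y_j+F_{b_j}z'_j .$$
Let $(\tilde x_j)$ and $(\tilde y_j)$ be the Gram–Schmidt orthonormalizations of these sequences.

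In each block the noise is a square Gaussian matrix of size at most $\eta n$. So w.h.p. $\hat x_j/\tau=(I+\Xi)x_j$ for all $j$, with a single matrix $\Xi$ of norm at most $3\eta^{1/4}$. The projection of $x_j$ on the span of $\hat x_1,\dots,\hat x_{j-1}$ has norm at most $\|\Xi\|/(1-\|\Xi\|)$. Hence $\|\tilde x_j-x_j\|\le C\eta^{1/4}$ for all $j$, and likewise for $\tilde y_j$. By orthonormality, $\tilde D=\sum_j\bar s_j\tilde x_j\tilde y_j^T$ satisfies $\|D-\tilde D\|_F\le C\eta^{1/4}$. Thus w.h.p.
$$\|G_1(D-\tilde D)G_2^T\|_F\le C\eta^{1/4}n.\tag{17}$$

**Step 4: the coupling.** Condition on a value of $\bar s$, and let $q$ be its probability. The conditional law of $G$ has divergence at most $\log(1/q)$ from the standard Gaussian law.

Let $\mathcal I_j=(a_i,b_i,\hat x_i,\hat y_i)_{i\le j}$. The labels have entropy at most $2j\log K$. Given the labels, each of the $2j$ blurred vectors is a Gaussian vector shifted by a vector of length $\tau$, and so contributes at most $\tau^2/2$ to the mutual information. The mutual information between $G$ and $\mathcal I_j$ is therefore at most $j(2\log K+\tau^2)$.

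Compare the joint law of $(G,\mathcal I_j)$ with the law under which $\mathcal I_j$ has the same marginal and $G$ is standard Gaussian and independent of it. By the two bounds above, the divergence is at most $j\omega$, where
$$\omega=\log(1/q)+2\log K+\tau^2 .$$
The vectors $w_i=(G_1\tilde x_i,G_2\tilde y_i)\in\mathbb R^{2\ell}$, for $i\le j$, are functions of $(G,\mathcal I_j)$. Under the comparison law they are i.i.d. standard Gaussian.

Let $\kappa_i$ be the mean divergence from $N(0,I_{2\ell})$ of the law of $w_i$ given $w_1,\dots,w_{i-1}$. Data processing and the chain rule give $\sum_{i\le j}\kappa_i\le j\omega$ for every $j$. Since $\bar s$ is nonincreasing, summation by parts gives
$$\sum_j\bar s_j^2\kappa_j\le\omega\sum_j\bar s_j^2\le\omega .$$

Apply the transport inequality successively to the conditional laws of $w_1,w_2,\dots$ This produces i.i.d. standard Gaussian vectors $w'_j=(g_j,h_j)$, independent of $\bar s$. Averaging over $\bar s$, whose entropy is $o(n)$, we get
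$$\mathbb E\sum_j\bar s_j^2\|w_j-w_j'\|^2\le2\,\mathbb E\omega\le3\tau^2.\tag{18}$$

Put $N=\sum_j\bar s_jg_jh_j^T$. W.h.p. both $G$ and the matrix with columns $g_j$ have norm at most $3\sqrt n$. Replacing one factor at a time then gives
$$\|G_1\tilde DG_2^T-N\|_F\le6\sqrt n\Big(\sum_j\bar s_j^2\|w_j-w_j'\|^2\Big)^{1/2}.$$
Combining this with (16)–(18), there is an event $\Omega$ of probability $1-o(1)$ such that
$$\mathbb E\big[\mathbb 1_\Omega\|V_{12}-N\|_F\big]\le C\eta^{1/12}\ell+C\eta^{1/4}n\le C\eta^{1/12}\ell .$$
By Cauchy–Schwarz and Markov's inequality, a uniform entry of $V_{12}-N$ exceeds $\varepsilon$ in absolute value with probability at most $C\eta^{1/12}/\varepsilon+o(1)$.

Given $\bar s$, each entry of $N$ has characteristic function
$$\varphi(x)=\prod_j(1+\bar s_j^2x^2)^{-1/2}\le(1+x^2/2)^{-1/2}\le|x|^{-1/2}.$$
With $g\sim N(0,1)$, it follows that
$$\mathbb P(|N_{11}|\le2\varepsilon)\le C\,\mathbb E\exp\big(-N_{11}^2/2\varepsilon^2\big)=C\,\mathbb E\varphi(g/\varepsilon)\le C\sqrt\varepsilon .$$
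A uniform entry of $V_{12}$ has the law of $n\Delta_{ij}$, so (14) follows. ∎

### C.3 Proof of Claim 10

Let $h=(\zeta/12)^2$, and keep the eigenvalue notation of Section 4.

Suppose first that $\sigma\le h$. Let $T$ be the projection of $Z$ on the span of the matrices $u_iu_j^T$ with $|\lambda_i-\lambda_j|\le h$. Cutting $[-3,3]$ into at most $7/h$ intervals of length at most $h$ shows that there are at least $hn^2/7$ such ordered pairs. Since $Z$ is a GOE matrix in the eigenbasis of $A$, w.h.p. $\|T\|_F^2\ge hn/8$. Also,
$$\|LT\|_F\le\|AT-TA\|_F+\sigma\|TZ\|_F\le4h\|T\|_F .$$
From $\langle LX,T\rangle=\langle W,LT\rangle-t\sigma\|T\|_F^2$ we obtain
$$|t|\sigma\sqrt n\le\sqrt{8/h}\,\big(\|LX\|_F+4h\|W\|_F\big)\le\sqrt{8/h}\,\|LX\|_F+\zeta\|W\|_F .$$

Suppose now that $\sigma\ge h$, and let $\rho=(1+\sigma^2)^{-1/2}$. Passing to subsequences, we may assume that $\sigma$ converges. Let $U_j$ be the orthonormal polynomials of the semicircle law, which satisfy $|U_j|\le j+1$ on $[-2,2]$. Asymptotic freeness [14] and the free Mehler formula [15] give, in probability,
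$$\tfrac1n\operatorname{Tr}\big[U_j(A)U_l(\rho B)\big]-\rho^j\,\mathbb 1\{j=l\}\to0 .$$
So the measure $\frac1n\sum_{i,j}\langle u_i,v_j\rangle^2\delta_{(\lambda_i,\rho\mu_j)}$ converges weakly. Its limit has density $\sum_j\rho^jU_j(x)U_j(y)$, at the limiting value of $\rho$, with respect to the product of two semicircle laws. This density is bounded in terms of $h$ alone. Hence there is $h'=h'(\zeta)>0$ such that w.h.p.
$$\sum_{|\lambda_i-\mu_j|\le h'}\langle u_i,v_j\rangle^2\le\zeta^2n/4 .$$

The left side is the squared norm of the projection of $I$ on the eigenspaces of $L$ with eigenvalues in $[-h',h']$. The projection of $X$ on the remaining eigenspaces has norm at most $\|LX\|_F/h'$. Therefore
$$|t|n=|\langle X,I\rangle|\le\frac{\zeta\sqrt n}2\big(|t|\sqrt n+\|W\|_F\big)+\frac{\sqrt n}{h'}\|LX\|_F .$$
This rearranges to $|t|\sqrt n\le\zeta\|W\|_F+(2/h')\|LX\|_F$, which suffices because $\sigma\le1$.

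For $L^\circ$ the limiting density equals $1$, so the last argument applies for every $\sigma\in[0,1]$. ∎
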